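# Meeting in the middle of a Markovian protocol, and a semidefinite lift of the matching polytope

Claude

*Autonomous unpublished manuscript*

**Abstract.** The extended formulation given by a Markovian protocol has one inequality for each path of its branching program. We ask whether, when the program has a narrow layer, a lift can pay for the two sides of this layer separately. For semidefinite lifts and covering inequalities, we show that it can, provided the protocol uses randomness only in a short ending. The same idea gives an explicit, exact semidefinite lift of size $2n^2\,2^{n/4}$ for the matching polytope of any graph on $n$ vertices. Up to polynomial factors, this is the square root of the bound of Faenza et al. For matchings with at most $k$ edges we obtain size $2^{k/2+o(k)}n^2\log n$. Among Fourier-sparse sums of squares, our base $2^{1/4}=1.189\ldots$ cannot be lowered below $1.185$.

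## 1. Introduction

A semidefinite lift of size $r$ describes a polytope $P$ as a linear image of an affine section of the cone of real positive semidefinite $r\times r$ matrices. The least such $r$ is denoted $\mathrm{xc}_{\rm psd}(P)$. A linear inequality is a $1\times1$ diagonal block, so $\mathrm{xc}_{\rm psd}(P)$ is at most the linear extension complexity $\mathrm{xc}(P)$.

Our main example is the matching polytope of a graph $G=(V,E)$ on $n$ vertices. By Edmonds [3],
$$P_{\rm match}(G)=\Big\{x\in\mathbb R^E_{\ge0}:\ x(\delta(v))\le1\ \ (v\in V),\quad x(E(U))\le\tfrac{|U|-1}2\ \ (U\subseteq V\text{ odd})\Big\}.\tag{1}$$
A matching $M$ has slack $S_{U,M}=\frac{|U|-1}2-|M\cap E(U)|$ in the inequality of $U$.

The psd rank $\mathrm{rk}_{\rm psd}(S)$ of a non-negative matrix is the least $r$ such that $S_{x,y}=\mathrm{tr}(A_xB_y)$ for some positive semidefinite $r\times r$ matrices $A_x,B_y$. Yannakakis [17] identified $\mathrm{xc}(P)$ with the non-negative rank $\mathrm{rk}_+$ of a slack matrix, and his theorem has a semidefinite counterpart.

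**Theorem 1** (Gouveia–Parrilo–Thomas [8], Fiorini et al. [7]). *If $P$ is a polytope of positive dimension with slack matrix $S$, then $\mathrm{xc}_{\rm psd}(P)=\mathrm{rk}_{\rm psd}(S)$.*

Faenza, Fiorini, Grappe and Tiwary [4] obtained non-negative factorizations from randomized protocols, including one of size $\mathrm{poly}(n)\,2^{n/2}$ for perfect matchings. Szusterman [16] considered *Markovian* protocols, in which a player remembers only his or her input and the last message. The possible messages form the layers $V_1,V_2,\dots$ of a branching program, and each path of the program contributes one term to the factorization.

This accounting gives no reward for the Markov property, since one-round protocols already attain $\mathrm{rk}_+$ [16]. Yet a narrow layer cuts a Markovian protocol into two protocols which can be run on their own. If each has $r$ paths, we are charged for up to $r^2$. *Can a lift pay for the two halves separately?*

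We give a positive answer for slacks of the form "a count, minus one". Call $K$ an *$(N,L)$-counting matrix* if its entries lie in $\{1,\dots,L\}$, it is a sum of at most $N$ rank-one $0/1$ matrices, and $\mathrm{rk}_+(L-K)\le N$. Here a scalar stands for a constant matrix. For instance, valid covering inequalities $x(C)\ge1$ with $|C|\le L$, evaluated at $0/1$ points of $\mathbb R^d$, have slack $K-1$ with $N=d+1$.

**Theorem 2.** *Let $2\le L\le N$, and let $K$ be an $(N,L)$-counting matrix. Let $\pi$ be a Markovian protocol which is correct for $K-1$ and whose claims lie in $[0,L-1]$. Suppose that two layers $V_a,V_b$, with $a<b$, satisfy the following conditions.*

1. *The first $b$ messages are chosen deterministically.*
2. *At most $r$ paths lead from the source to $V_a$, and at most $r$ from $V_a$ to $V_b$.*
3. *$|V_a|\le N$, and at most $N$ paths lead from $V_b$ to the sink.*

*Then $\mathrm{rk}_{\rm psd}(K-1)\le r\cdot N^{O(\sqrt L\log N)}$.*

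Counting paths would give $r^2N$. In our application $r$ is exponential in $L$ and $N$ is polynomial in $L$, so the exponent is halved. For the matching polytope a direct argument also removes the subexponential factor.

**Theorem 3.** *For every graph $G$ on $n\ge3$ vertices, $\mathrm{xc}_{\rm psd}(P_{\rm match}(G))\le 2n^2\,2^{n/4}$.*

The perfect matching polytope is a face, so it obeys the same bound. The bound proved in [16] is $\mathrm{xc}(P_{\rm match}(G))\le n^3\ln(n)\,1.5^n$, but the right point of comparison is $\mathrm{poly}(n)\,2^{n/2}$. Indeed, for even $n$ every matching of $K_n$ extends to a perfect one. Hence $P_{\rm match}(K_n)$ consists of the $x$ with $0\le x\le y$ for some $y$ in the perfect matching polytope, and the bound of [4] transfers.

We know of no published exact lift, linear or semidefinite, with a smaller exponent than that of [4]. Kaniewski, Lee and de Wolf [11] approximate the slack matrix entrywise with subexponential psd rank. Exact lifts, however, need size $2^{\Omega(n)}$. This is due to Rothvoss [14] in the linear case and to a recent preprint of OpenAI [13] in the semidefinite case.

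Let $P_k(G)$ be the convex hull of the matchings with at most $k$ edges. For cardinality-restricted matchings, Kaibel, Pashkovich and Theis [10] gave linear lifts of size $2^{O(k)}n^2\log n$. Theorem 2 shows that the rate of Theorem 3, a factor $\sqrt2$ per edge, holds in this setting too.

**Theorem 4.** *For $k,n\ge2$, $\ \mathrm{xc}_{\rm psd}(P_k(G))\le 2^{k/2+O(\sqrt k\log^2k)}\,n^2\log n$.*

Finally, put $\chi_X(U)=(-1)^{|X\cap U|}$. Call a family $\mathcal F$ of subsets of $V$ a *support* for $M$ if the function $U\mapsto S_{U,M}$ on odd sets is a sum of squares of real linear combinations of the $\chi_X$, $X\in\mathcal F$. We prove Theorem 3 by finding one small support for all matchings. This method cannot give much more.

**Theorem 5.** *For large even $n$, a family which is a support for every perfect matching of $K_n$ has more than $2^{0.245n}>1.185^n$ members.*

Theorem 5 does not cover arbitrary semidefinite lifts, and we prove no lower bound on linear ones. Also, size means the order of the matrix, as usual. The lift of Theorem 3 still has about $2^{n/2}$ scalar variables.

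The closest earlier square-root savings are those of Lee, Wei and de Wolf [12] for the non-equality and inner product matrices. We also use an idea of Fawzi, Saunderson and Parrilo [6], which is to shrink a Fourier support by multiplying each squared function by a character. Sections 2 to 5 prove Theorems 2 to 5 in turn. Three auxiliary lemmas are proved in the Appendix.

## 2. Markovian protocols with a narrow layer

We recall the model of [16]. A branching program has a source, layers $V_1,\dots,V_q$, a sink, and arcs between consecutive layers. Alice holds $x$, Bob holds $y$, and they take turns moving along an arc. The law of a move depends only on the current node and on the mover's input. The receiver of the last message makes a non-negative *claim*, which depends on that message and on his or her input. The protocol is *correct* for $S$ if the average claim is $S_{x,y}$ for all $x,y$.

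We use two features of the model. First, the probability of following a given path is a function of $x$ times a function of $y$. Second, moves are defined at every node for every input. The protocol can therefore be started at any node, even one which the inputs would never reach. Condition 1 of Theorem 2 refers to all moves into $V_1,\dots,V_b$.

In this section, products and polynomials of matrices are taken entrywise. For non-negative $S,S'$ and real $T$ we have [5]
$$\begin{gathered}\mathrm{rk}_{\rm psd}(S)\le\mathrm{rk}_+(S),\qquad \mathrm{rk}_{\rm psd}(S+S')\le\mathrm{rk}_{\rm psd}(S)+\mathrm{rk}_{\rm psd}(S'),\\ \mathrm{rk}_{\rm psd}(SS')\le\mathrm{rk}_{\rm psd}(S)\,\mathrm{rk}_{\rm psd}(S'),\qquad \mathrm{rk}_{\rm psd}(T^2)\le\mathrm{rk}(T).\end{gathered}\tag{2}$$
These come from diagonal factors, direct sums, tensor products and rank-one factors, respectively. The next lemma is proved in Appendix 6.1.

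**Lemma 1.** *Let $T$ have rank at most $d$. Suppose that $R(T-1)$ and $R(L-T)$ are non-negative matrices of psd rank at most $\rho$. If a polynomial $p$ of degree at most $2D$ is non-negative on $[1,L]$, then $\mathrm{rk}_{\rm psd}(R\,p(T))\le4\rho(d+1)^D$.*

We first use the protocol to certify that $K$ is bounded away from zero, and then round this bound up to $K\ge1$. A Chebyshev polynomial plays the part that quantum search plays in [11].

*Proof of Theorem 2.* Every node of $V_b$ starts a path to the sink, so $h:=|V_a||V_b|\le N^2$. Let $D=\lceil2\sqrt L\ln N\rceil$, let $C_D$ be the Chebyshev polynomial of degree $D$, and put
$$g(t)=C_D\Big(\frac{L+1-2t}{L-1}\Big)\Big/C_D\Big(\frac{L+1}{L-1}\Big).$$
The denominator is at least $\frac12\big(\frac{\sqrt L+1}{\sqrt L-1}\big)^D\ge\frac12e^{2D/\sqrt L}\ge\frac12N^4$. Hence
$$g(0)=1,\qquad g(t)^2\le 4N^{-8}\le\frac1{2hL^2}\quad(1\le t\le L).\tag{3}$$
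Thus $\psi(t)=(1-g(t)^2)/t$ is a polynomial which maps $[1,L]$ into $[0,1]$. Call a non-negative matrix *small* if its psd rank is $N^{O(D)}$.

*Step 1: the two halves.* For $s\in V_a$, let $A_s(x,y)\in\{0,1\}$ indicate that the protocol visits $s$. For $i\in V_b$, let $B_{s,i}(x,y)\in\{0,1\}$ indicate that the protocol, when started at $s$, visits $i$. By condition 2, both matrices have rank at most $r$. Their product may have rank $r^2$. But since their entries are $0$ or $1$,
$$2(1-A_sB_{s,i})=(A_s-B_{s,i})^2+(1-A_s)^2+(1-B_{s,i})^2 .$$
By (2), it follows that
$$\mathrm{rk}_{\rm psd}(1-A_sB_{s,i})\le 4r+2.\tag{4}$$

*Step 2: a positive lower bound.* For $i\in V_b$, let $T_i-1$ be the matrix of average claims of the protocol started at $i$. Condition 3 gives $\mathrm{rk}_+(T_i-1)\le N$. Replacing each claim $\omega$ by $L-1-\omega$ gives $\mathrm{rk}_+(L-T_i)\le N$. So Lemma 1 applies with $T=T_i$, $R=1$ and $d=N+1$. By (2) and (3), the two matrices
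$$H_i=K\psi(T_i)+g(T_i)^2,\qquad H_i'=K\big(1-\psi(T_i)\big)+\Big(\frac1{2h}-g(T_i)^2\Big)$$
are small. Their sum is $K+\frac1{2h}$.

For each pair of inputs, exactly one pair $(s,i)$ has $A_sB_{s,i}=1$. For this pair, correctness of $\pi$ gives $T_i=K$, and hence $H_i=1$. So $\sum_{s,i}A_sB_{s,i}H_i=1$, and
$$\sum_{s\in V_a,\ i\in V_b}\Big((1-A_sB_{s,i})H_i+H_i'\Big)=hK-\frac12 .$$
Together with (4), this shows that $\mathrm{rk}_{\rm psd}(2hK-1)\le rN^{O(D)}$.

*Step 3: rounding.* Put
$$\varphi(t)=\frac{1-(2ht-1)(t-1)g(t)^2}{t}.$$
The numerator vanishes at $0$, so $\varphi$ is a polynomial of degree $2D+1$. It is non-negative on $[1,L]$ by (3). By its definition,
$$K-1=(2hK-1)\big((K-1)g(K)\big)^2+K(K-1)\varphi(K).\tag{5}$$
The matrix $(K-1)g(K)$ has rank at most $(N+1)^{D+1}$. By Step 2, the first term of (5) therefore has psd rank at most $rN^{O(D)}$.

For the second term, write $K=\sum_\mu Z_\mu$ with at most $N$ rank-one $0/1$ matrices $Z_\mu$. Then $R:=K(K-1)=\sum_{\mu\ne\nu}Z_\mu Z_\nu$ has non-negative rank at most $N^2$. Hence $R(L-K)$ has psd rank at most $N^3$. Moreover $R(K-1)=K(K-1)^2$ has psd rank at most $N(N+1)$. By Lemma 1, $R\varphi(K)$ is small. ∎

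**Remark.** Some assumption on the matrix is needed. Equality on $[r]^2$ can be tested one coordinate at a time, with a middle layer of two nodes and $O(r)$ paths on each side. Yet the identity matrix of order $r^2$ has psd rank $r^2$ [12, §2.1].

## 3. A semidefinite lift of the matching polytope

Write $+$ for symmetric difference and identify a vertex with its singleton, so that $\chi_X\chi_Y=\chi_{X+Y}$. If $n$ is odd, add a dummy vertex, which belongs to no set $U$. Call the resulting vertex set $\bar V$, and let $|\bar V|=2m$.

Fix a public partition $M_0$ of $\bar V$ into $m$ *couples*. Divide the couples into two groups, of sizes $\lfloor m/2\rfloor$ and $\lceil m/2\rceil$. Let $\mathcal B_1$ and $\mathcal B_2$ be the families of all unions of couples from the first and the second group. Superposing an unknown matching on a fixed one is a device from the counting algorithms of Björklund [1] and of Cygan and Pilipczuk [2].

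**Lemma 2.** *Let $M$ be a perfect matching of the complete graph on $\bar V$. One can list its edges as $e_j=u_jv_j$ $(1\le j\le m)$ so that the sets $W_j=e_1\cup\dots\cup e_j$ satisfy*
$$W_{j-1}=B^1_j+B^2_j+s_j+u_j$$
*for some $B_j^1\in\mathcal B_1$, $B^2_j\in\mathcal B_2$ and $s_j\in\bar V$.*

*Proof.* The union of $M$ and $M_0$ consists of alternating cycles, where a common edge counts as a cycle of length two. Traverse the cycles one after another, starting each with an edge of $M$. Let $e_j$ be the $j$-th edge of $M$ met, traversed from $u_j$ to $v_j$, and let $s_j$ be the starting vertex of its cycle.

We must show that $W_{j-1}+s_j+u_j$ is a union of couples. At the start of a cycle, $s_j=u_j$ and this set is the union of the earlier cycles. Passing from $j$ to $j+1$ within a cycle adds $v_j+u_{j+1}$, which is a couple. ∎

Suppose that Alice holds an odd set $U\subseteq V$ and Bob holds such a matching $M$.

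- Bob picks $j\in[m]$ uniformly and sends $(j,B_j^1)$.
- Alice returns $j$ and the sign $\chi_{B_j^1}(U)$.
- Bob sends this sign back, along with $(B^2_j,s_j,u_j,v_j)$.
- Alice claims $m$ if $\chi_{W_{j-1}}(U)=\chi_{e_j}(U)=-1$, and $0$ otherwise.

This protocol is Markovian. It has $\mathrm{poly}(n)\,2^{n/2}$ paths, and its second layer has only $2m$ nodes. Its halves interact through a product of two signs, which lets us write down the squares directly.

### 3.1. Correctness of the protocol and of the lift

The sequence $\chi_{W_0}(U),\dots,\chi_{W_m}(U)$ starts at $+1$, ends at $-1$, and changes sign exactly at the edges of $M\cap\delta(U)$. So it goes from $-1$ to $+1$ exactly $(|M\cap\delta(U)|-1)/2$ times. This number is $S_{U,M}$, because $|U|=2|M\cap E(U)|+|M\cap\delta(U)|$. Thus
$$S_{U,M}=\sum_{j=1}^m\frac{1-\chi_{W_{j-1}}(U)}2\cdot\frac{1-\chi_{e_j}(U)}2,\tag{6}$$
and the protocol is correct.

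*Proof of Theorem 3.* Let
$$\mathcal F=\{(B\cap V)+C:\ B\in\mathcal B_1\cup\mathcal B_2,\ C\subseteq V,\ |C|\le2\}.$$
Each term of (6) is $0$ or $1$, so it is unchanged if we multiply it by $\chi_{B^1_j}(U)$ and then square. By Lemma 2, this gives
$$S_{U,M}=\frac1{16}\sum_{j=1}^m\Big(\chi_{B^1_j}-\chi_{B^1_j+u_j+v_j}-\chi_{B^2_j+s_j+u_j}+\chi_{B^2_j+s_j+v_j}\Big)^2(U).\tag{7}$$
No character here involves both $B_j^1$ and $B^2_j$. Since $\chi_X(U)=\chi_{X\cap V}(U)$, all of them are indexed by $\mathcal F$.

Now let $M$ be any matching of $G$. Extend it to a perfect matching $\bar M$ of the complete graph on $\bar V$. Then
$$S_{U,M}=S_{U,\bar M}+\frac1{16}\sum_{uv\in\bar M\setminus M}\big((1-\chi_u)(1-\chi_v)\big)^2(U).$$
So $\mathcal F$ is a support for every matching of $G$.

Consider the vectors $x\in\mathbb R^E_{\ge0}$ with $x(\delta(v))\le1$ for all $v$, for which some positive semidefinite $Y\in\mathbb R^{\mathcal F\times\mathcal F}$ satisfies
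$$\frac{|U|-1}2-x(E(U))=\sum_{X,X'\in\mathcal F}Y_{X,X'}\,\chi_X(U)\chi_{X'}(U)\qquad\text{for all odd }U\subseteq V.\tag{8}$$
They form a convex set, which contains every matching because $\mathcal F$ is a support. The right side of (8) is non-negative, so by (1) this set is exactly $P_{\rm match}(G)$.

The lift has size $|\mathcal F|+|E|+|V|$. Put $c_n=1+n+\binom n2$, so that $|E|+|V|<c_n\le\frac79n^2$ for $n\ge3$. Since $\mathcal B_1$ and $\mathcal B_2$ share the empty set, the size is at most
$$\big(2^{\lfloor m/2\rfloor}+2^{\lceil m/2\rceil}\big)c_n\le3\cdot2^{(n-1)/4}\cdot\tfrac79n^2<2n^2\,2^{n/4}.\qquad∎$$

On odd sets we have $\chi_{V\setminus W}=-\chi_W$. Choosing one character from each such pair gives a basis of the functions on odd sets. Comparing coefficients in this basis turns (8) into at most $|\mathcal F|^2$ equations. The lift can therefore be written down in time $\mathrm{poly}(n)\,2^{n/2}$, without the greedy covering families used in [4, 16].

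## 4. Split signings give protocols for small matchings

Lemma 2 has to go through every vertex, however few edges the matching has. To get a bound in terms of $k$, we return to the bipartitions of [4, 16] and send them in two pieces.

By the hashing argument of [10], it is enough to treat the complete graph on $n_0=4k^2$ vertices. The following lemma is proved in Appendix 6.2.

**Lemma 3.** *The polytope $P_k(G)$ is described by $x\ge0$, the degree inequalities, $x(E)\le k$, and the odd-set inequalities with $|U|<2k$. Moreover,*
$$\mathrm{xc}_{\rm psd}(P_k(G))\le O(k\log n)\cdot\big(n^2+\mathrm{xc}_{\rm psd}(P_k(K_{n_0}))\big).$$

Let $\ell=\lceil k/2\rceil+3$. A *table* is a map $\tau:[n_0]\to\mathbb F_2^\ell$. A table, a cut point $c\in\{0,\dots,n_0\}$ and two vectors $\alpha,\beta\in\mathbb F_2^\ell$ define the *split signing*
$$\varepsilon_v=(-1)^{\langle\tau(v),\alpha\rangle}\quad(v\le c),\qquad\varepsilon_v=(-1)^{\langle\tau(v),\beta\rangle}\quad(v>c).$$
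It is *compatible* with $M$ if $\varepsilon_u=-\varepsilon_v$ for all $uv\in M$. The next lemma is proved in Appendix 6.3.

**Lemma 4.** *There is a list of $O(k\log k)$ tables such that every matching of $K_{n_0}$ with at most $k$ edges has a compatible split signing whose table is in the list.*

Alice holds an odd set $U\subseteq[n_0]$ with $|U|<2k$. Bob holds a matching $M$ with at most $k$ edges, for which a compatible $(\tau,c,\alpha,\beta)$ has been fixed in advance.

Call $u\in U$ *loose* if $M$ does not match it to a vertex of $U$, and let $K_{U,M}$ be the number of loose vertices. Then $K-1=2S$. With $L=6k$ we have
$$K_{U,M}=\sum_u\mathbf 1_{u\in U}\mathbf 1_{u\notin V(M)}+\sum_e\mathbf 1_{e\in\delta(U)}\mathbf 1_{e\in M},\qquad L-K_{U,M}=(L-|U|)+2|M\cap E(U)|.$$
So $K$ is an $(N,L)$-counting matrix for every $N\ge n_0^2$. The protocol has seven messages.

- Bob sends $(\tau,c,\alpha)$.
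- Alice computes $t_1=\sum_{v\in U,\,v\le c}\varepsilon_v$ and sends $(\tau,c,t_1)$.
- Bob sends $(\tau,c,t_1,\beta)$.
- Alice sends $t=t_1+\sum_{v\in U,\,v>c}\varepsilon_v$.
- Bob returns $t$.
- Alice picks $u\in U$ uniformly and sends $(t,u)$.
- Bob sends $t$, $\varepsilon_u$, and the partner of $u$ in $M$, if there is one.

Alice claims $|t|-1+2|U|$ if $u$ is loose and $\varepsilon_ut<0$. Otherwise she claims $|t|-1$.

In a run from the source, $t$ is odd and $|t|<2k$. If a run started elsewhere produces any other value at the fourth message, Alice sends $t=1$ instead. All claims therefore lie in $[0,L-1]$.

*Proof of correctness.* Let $K_+$ and $K_-$ count the loose vertices of each sign. Edges of $M$ inside $U$ contribute zero to $t=\sum_{v\in U}\varepsilon_v$, so $t=K_+-K_-$. The average claim is
$$|t|-1+2\min(K_+,K_-)=K_++K_--1=K_{U,M}-1.\qquad∎$$

*Proof of Theorem 4.* Apply Theorem 2 with $a=2$ and $b=4$. The first four messages are deterministic. Apart from $\alpha$ and $\beta$, every component of a message takes $k^{O(1)}$ values. The vector $\alpha$ occurs only in $V_1$, and $\beta$ only in $V_3$. We may thus take $N=k^{O(1)}$ and $r=2^{k/2}k^{O(1)}$, which gives
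$$\mathrm{rk}_{\rm psd}(S)\le2^{k/2+O(\sqrt k\log^2k)}.$$
The slack matrix of $P_k(K_{n_0})$ has only $O(k^4)$ further rows. Theorem 1 and Lemma 3 finish the proof. ∎

**Remark.** Theorem 2 does not extend to arbitrarily many pieces. For a perfect matching of $K_n$, Bob can get a compatible signing by two-colouring the cycles of Lemma 2. This signing costs one bit per couple. Sending it in $q$ instalments gives $q$ stretches with $\mathrm{poly}(n)\,2^{n/(2q)}$ paths each, separated by narrow layers. For a large constant $q$, a lift of size $2^{n/(2q)+o(n)}$ would contradict [13].

## 5. Sparse sums of squares cannot do much better

We test sums of squares against a parity functional of the kind introduced by Grigoriev [9]. It shows that a support for $M$ contains a pair or a triple of sets which few other matchings can use.

*Proof of Theorem 5.* Let $n=2m$ with $m\ge3$, and let $\mathcal F$ be a support for every perfect matching of $K_n$. Fix such a matching $M$, and call a set *closed* if it is a union of edges of $M$. On the functions of odd sets, define a linear functional by
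$$\Lambda(\chi_W)=\begin{cases}\operatorname{sign}(m-|W|)&\text{if $W$ is closed,}\\0&\text{otherwise,}\end{cases}$$
where $\operatorname{sign}(0)=0$. This respects $\chi_{V\setminus W}=-\chi_W$, so $\Lambda$ is well defined.

Since $2S_{\cdot,M}=\sum_{e\in M}\frac{1-\chi_e}2-1$, we have $\Lambda(S_{\cdot,M})=-\frac12$. Hence the matrix $Q=(\Lambda(\chi_{X+Y}))_{X,Y\in\mathcal F}$ is not positive semidefinite. We claim that one of the following holds.

- **(a)** For some $X,Y\in\mathcal F$, the set $X+Y$ is closed and $0.42n\le|X+Y|\le0.58n$.
- **(b)** Some triple in $\mathcal F$ determines, by a rule independent of $M$, a partition of $V$ into four closed sets, possibly empty, each of size less than $0.42n$.

Suppose that (a) fails. The relation "$X+Y$ is closed" is an equivalence on $\mathcal F$. The matrix $Q$ is block diagonal along its classes, with entries $\pm1$ in each block. If $Q_{XY}Q_{YZ}Q_{ZX}=1$ throughout a block, then fixing $Z$ gives $Q_{XY}=Q_{XZ}Q_{YZ}$, and the block is positive semidefinite. So some class contains a triple with product $-1$.

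The closed sets $X+Y$, $Y+Z$, $Z+X$ of this triple sum to $\emptyset$, and an odd number of them have more than $n/2$ elements. Replace those by their complements. We obtain closed sets $W_1,W_2,W_3$, each of size less than $0.42n$, with $W_1+W_2+W_3=V$. Every vertex thus lies in exactly one of them or in all three. The sets $C_0=W_1\cap W_2\cap W_3$ and $C_i=W_i\setminus C_0$ form the partition in (b).

Now let $M$ be uniformly random. Fix a partition of $V$ into parts of sizes $p_0n,\dots,p_3n$. Its parts can all be closed only if the numbers $m_i=p_im$ are integers. In that case they are all closed with probability
$$\binom m{m_0,\dots,m_3}\Big/\binom{2m}{2m_0,\dots,2m_3}\ \le\ \binom m{m_0,\dots,m_3}^{-1}\le\ (m+1)^3\,2^{-mH(p)},$$
where $H$ is the entropy in bits. The first inequality holds because the denominator is at least the square of the numerator. The second is the standard estimate for multinomial coefficients.

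In case (a), the partition into $X+Y$ and its complement has entropy at least $H(0.42,0.58)>0.981$. In case (b), all $p_i\le0.42$. Entropy is concave, so its minimum under these constraints is attained at an extreme point, and equals $H(0.42,0.42,0.16,0)>1.474$. A union bound over pairs and triples gives
$$1\le(m+1)^3\big(|\mathcal F|^2\,2^{-0.981m}+|\mathcal F|^3\,2^{-1.474m}\big).$$
If $|\mathcal F|\le2^{0.245n}=2^{0.49m}$, the right side tends to zero, which is a contradiction for large $n$. ∎

We leave open whether $0.245$ can be replaced by $1/4-o(1)$, and whether $\mathrm{xc}_{\rm psd}(P_{\rm match}(K_n))=2^{n/4+o(n)}$.

## 6. Appendix

### 6.1. Polynomials which are non-negative on an interval

*Proof of Lemma 1.* By the Markov–Lukács theorem [15, Theorem 1.21.1], a polynomial $p$ which is non-negative on $[1,L]$ has one of the forms
$$(t-1)f_1^2+(L-t)f_2^2,\qquad f_1^2+(t-1)(L-t)f_2^2,$$
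where $f_1,f_2$ are real polynomials and each summand has degree at most $\deg p$. In the second case,
$$(L-1)p=(t-1)\big(f_1^2+(L-t)^2f_2^2\big)+(L-t)\big(f_1^2+(t-1)^2f_2^2\big).$$
So $R\,p(T)$ is a sum of at most four matrices of the form $R(T-1)f(T)^2$ or $R(L-T)f(T)^2$, with $\deg f\le D$. Each $f(T)$ has rank at most $1+d+\dots+d^D\le(d+1)^D$. Now apply (2). ∎

### 6.2. Reduction to $4k^2$ vertices

*Proof of Lemma 3.* If the sizes of two matchings differ by at least two, their symmetric difference has at least two components. Switching one component gives two other matchings with the same midpoint, so the original two are not adjacent in $P_{\rm match}(G)$. Cutting by $x(E)\le k$ therefore creates no new vertex, and yields $P_k(G)$. The odd-set inequalities with $|U|>2k$ follow from $x\ge0$ and $x(E)\le k$.

For $f:V\to[n_0]$, let $P^f$ be the convex hull of the matchings $M$ of $G$ with $|M|\le k$ such that $f$ is injective on $V(M)$. Let $(f_*x)_{ij}$ be the sum of the $x_{uv}$ with $\{f(u),f(v)\}=\{i,j\}$. Then
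$$P^f=\{x\in\mathbb R^E_{\ge0}:\ x_{uv}=0\text{ if }f(u)=f(v),\quad f_*x\in P_k(K_{n_0})\}.$$
The inclusion $\subseteq$ is clear. Conversely, given $x$ on the right, draw a matching of $K_{n_0}$ with at most $k$ edges and with mean $f_*x$. Replace each of its edges $ij$ by a preimage $uv$, chosen with probability $x_{uv}/(f_*x)_{ij}$. The result is a random vertex of $P^f$ with mean $x$. Hence $\mathrm{xc}_{\rm psd}(P^f)\le|E|+\mathrm{xc}_{\rm psd}(P_k(K_{n_0}))$.

A random $f$ is injective on a given set of at most $2k$ vertices with probability at least $1-\binom{2k}2/n_0>\frac12$. There are at most $n^{2k}$ matchings to cover, so some $O(k\log n)$ of the polytopes $P^f$ together contain them all.

Group the columns of the slack matrix of $P_k(G)$ accordingly. Its rows are valid inequalities for each $P^f$. By Farkas' lemma and Theorem 1, the block of $f$ has psd rank at most $\mathrm{xc}_{\rm psd}(P^f)+1$. Summing over the blocks proves the bound. ∎

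### 6.3. A short list of tables

*Proof of Lemma 4.* Let $M$ have $j\le k$ edges. Choose $c$ so that exactly $j$ matched vertices lie on each side of it. Each side then contains at most $k/2$ edges of $M$.

Compatibility is a system of $j$ linear equations in $(\alpha,\beta)\in\mathbb F_2^{2\ell}$, one for each edge. It is solvable if its coefficient rows are independent. The rows of a non-empty set $M'\subseteq M$ sum to
$$\Big(\sum_{v\in V(M'),\ v\le c}\tau(v),\ \sum_{v\in V(M'),\ v>c}\tau(v)\Big).$$
For a uniformly random table, this vanishes with probability $2^{-\ell}$ if $V(M')$ lies on one side of $c$, and with probability $2^{-2\ell}$ otherwise. So the table fails for $M$ with probability at most
$$2\cdot2^{k/2-\ell}+2^{k-2\ell}\le\frac14+\frac1{64}<\frac12.$$
There are at most $n_0^{2k}$ matchings. With positive probability, a list of $\lceil2k\log_2n_0\rceil$ independent tables therefore serves them all. ∎
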